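# AN EXPONENTIAL GAP BETWEEN SIGMOID AND BOOLEAN THRESHOLD CIRCUITS OF DEPTH TWO WITH NONNEGATIVE WEIGHTS OR LIMITED FAN-IN

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

A neuron with a graded output can pass on more information than one that either fires or stays silent. It is a basic question about neural nets whether this helps when the inputs and the output of the whole net are bits. For a nondecreasing function $\gamma:\mathbb R\to\mathbb R$, a $\gamma$-gate maps $(x_1,\dots,x_r)$ to $\gamma(\sum_i w_ix_i-t)$, where the weights $w_i$ and the threshold $t$ are real. The choice $\sigma(x)=1/(1+e^{-x})$ gives sigmoid circuits, and the unit step gives boolean threshold circuits.

Maass, Schnitger and Sontag [MSS] gave two answers. For constant depth, polynomial weights and an inverse polynomial separation at the output, the two kinds of circuits simulate each other in the same depth with polynomial overhead. On the other hand, five sigmoid gates in depth 2 compute a function of $n$ bits for which depth 2 threshold circuits with unrestricted weights need $\Omega(\log\log n/\log\log\log n)$ gates.

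Later separations hold against threshold circuits of any depth. They include $O(1)$ versus $\Omega(\log n)$ gates [DS], $O(\sqrt n)$ versus $\Omega(n/\log n)$ gates [K], and $O(\sqrt{n\log n})$ versus $\Omega(n)$ gates [LRWW]. Li, Reichman, Williams and Wu [LRWW] also obtain an exponential advantage over depth 2 threshold circuits all of whose weights are small. They leave open whether sigmoid gates are much stronger than threshold gates with large weights. To our knowledge, no gap superpolynomial in $n$ has been shown in a setting that places no bound on the magnitude of the threshold circuit's weights.

We prove exponential gaps in two such settings, both of depth 2. The witness is the monotone function

$$M_{s,m}(A_1,\dots,A_s,B_1,\dots,B_s)=1\iff \max_i A_i+\min_j B_j\ge 2^m,$$

where the $A_i$ and $B_j$ are $m$-bit numbers, so that $n=2sm$.

Call a circuit *excitatory* if all its weights are nonnegative. Our main result is that **$M_{6,m}$ has an excitatory sigmoid circuit of depth 2 with 13 gates, whereas every excitatory boolean threshold circuit of depth 2 needs $2^{\Omega(\sqrt n)}$ gates** (Theorems 1 and 2). Neither the magnitude of the weights nor the fan-in is restricted.

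In the second setting the weights may have arbitrary signs, but the fan-in on level one is limited. For each $\varepsilon\in\{1/4,1/5,1/6,\dots\}$ we obtain a function with a depth 2 sigmoid circuit of sublinear size and level one fan-in at most $n^{\varepsilon}$. Depth 2 threshold circuits with level one fan-in at most $n^{1-2\varepsilon}/60$ need $2^{\Omega(n^\varepsilon)}$ gates for it (Theorem 3 and Corollary 2).

In the excitatory setting we also identify the source of the advantage. The lower bound extends to nondecreasing piecewise rational gate functions with polynomially many pieces of bounded degree, such as $\max(0,x)$ and $x/(1+|x|)$ (Theorem 4). Thus a graded output alone is not enough. Our circuit uses the exponential tails of $\sigma$ and works at doubly exponential precision. Every excitatory depth 2 sigmoid circuit of polynomial size for $M_{6,m}$ needs $2^{\Omega(n/\log n)}$ bits of precision (Theorem 5).

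We do not settle the case where negative weights and unrestricted fan-in are allowed together. That would require a superpolynomial lower bound for general depth 2 threshold circuits, for which the published bounds are polynomial (see [KW], and [T] for a recent account).

The proof of Theorem 2 takes two ideas from [MSS]. We first fix input bits in order to make the weights well behaved, and we then apply a discriminator argument [HMPST] to inputs chosen with the circuit in view. The new ingredient is an exponentially long sequence of such arguments. Each finds a useful gate, stores in the input a number that turns this gate into an obstacle, and deduces that some gate has twice its weight. Doubling arguments for weights were used by Beigel [B], and Podolskii [Po] obtained very long ones by reusing variables. Theorem 3 is close in spirit to their work. The comparison of maxima by sums of exponentials was studied by Hansen and Podolskii [HP2].

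Excitatory circuits have a literature of their own. The depth hierarchies of [Y], [HG] and the lower bound of [COS] concern small weights. The lower bounds for monotone real circuits [Pu] allow arbitrary weights, but they apply equally to sigmoid gates and so cannot separate the two models. Excitatory nets with real inputs are studied in [MR].

We use the output convention of [MSS].

**Definition 1** *A circuit computes $F:\{0,1\}^n\to\{0,1\}$ with separation $\eta>0$ if, for some real $t$, its output is at least $t+\eta$ on $F^{-1}(1)$ and at most $t-\eta$ on $F^{-1}(0)$. It computes $F$ if this holds for some $\eta>0$.*

For a circuit of depth 2, let $S$ be the number of gates on level one. A wire from an input directly to the output gate is counted as a level one threshold gate of fan-in 1, which adds at most $n$ to the size. Let $\varphi_k$ be the output of the $k$-th level one gate multiplied by its weight at the output gate, and set $g=\sum_{k=1}^S\varphi_k$. Gate functions are nondecreasing, so if the circuit computes a nonconstant function $F$, then

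$$\Delta:=\min_{F(u)=1}g(u)-\max_{F(v)=0}g(v)>0.$$

We write $\log$ for the logarithm to base 2.

## 2 SIGMOID CIRCUITS FOR THE COMPARISON OF TWO MAXIMA

Let $C_j=2^m-1-B_j$ be the bitwise complement of $B_j$. Then

$$M_{s,m}=1\iff\max_iA_i>\max_jC_j. \tag{1}$$

From now on we describe an input by the numbers $A_i$ and $C_j$.

**Theorem 1** *For all $s,m\ge1$, the function $M_{s,m}$ is computed by an excitatory $\sigma$-circuit of depth 2 with $2s+1$ gates. The gates on level one have fan-in $m$, and their weights and thresholds are integers of magnitude $O(2^m\log 2s)$. All weights of the output gate are 1, and the separation is $2^{-O(2^m\log 2s)}$.*

**Proof:** Set $N=2^m$ and $\lambda=\lceil\ln 4s\rceil$. On level one we take the gates $\sigma(\lambda(2A_i-2N))$ and $\sigma(\lambda(2B_j+1))$. The output gate has threshold $s$. Since $1-\sigma(z)=\sigma(-z)$,

$$g-s=\sum_i\sigma\big(\lambda(2A_i-2N)\big)-\sum_j\sigma\big(\lambda(2C_j+1-2N)\big). \tag{2}$$

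All arguments of $\sigma$ in (2) are negative, and $e^z/2\le\sigma(z)\le e^z$ for $z\le0$. Put

$$P=e^{\lambda(2\max_iA_i-2N)},\qquad Q=e^{\lambda(2\max_jC_j+1-2N)}.$$

The first sum in (2) lies in $[P/2,sP]$ and the second in $[Q/2,sQ]$.

If $M_{s,m}=1$, then $P\ge e^\lambda Q\ge4sQ$, so $g-s\ge sQ$. Otherwise $Q\ge4sP$, so $g-s\le-sP$. In both cases $g-s$ has the correct sign and absolute value at least $e^{-2\lambda N}$. □

Multiplying the weights and the threshold of the output gate by $e^{2\lambda N}$ makes the separation $\Omega(1)$.

## 3 EXCITATORY THRESHOLD CIRCUITS NEED EXPONENTIAL SIZE

**Theorem 2** *Every excitatory boolean threshold circuit of depth 2 that computes $M_{6,m}$ has $S\ge2^{\sqrt m/80-6}$. The weights may be arbitrary nonnegative reals.*

We prove a statement about arbitrary nondecreasing gate functions, which will be used again in Section 5. An *increment* of gate $k$ is a positive number of the form $\varphi_k(u)-\varphi_k(v)$, where $u$ and $v$ are inputs. A boolean threshold gate has at most one increment, namely its weight at the output gate.

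**Proposition 1** *Let an excitatory circuit of depth 2 with arbitrary nondecreasing gate functions compute $M_{6,m}$. Set*

$$h=2\lceil\log S\rceil+10,\qquad D=\lfloor m/(52h)\rfloor,$$

*and assume that $1600h^2\le m$. Then there are increments $\delta_1,\dots,\delta_{2^D}$ of level one gates with $\delta_1\ge2\Delta$ and $\delta_{r+1}\ge2\delta_r$ for $1\le r<2^D$.*

In section 3.1 we choose a set of bit positions that outweighs almost every other position at every gate. In section 3.2 we show that a threshold gate which separates one pair of test inputs errs on most of certain later ones. In section 3.3 we use these errors to force the increments to grow.

### 3.1 Fixing Bits to Control the Weights

We identify an $m$-bit number with the set of positions at which it has a 1. Thus $x\subseteq y$ refers to sets, and $x<y$ to numbers. Up to an additive constant, the weighted sum of a level one gate is

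$$\ell=\sum_{i=1}^6\alpha_i(A_i)-\sum_{j=1}^6\beta_j(C_j).$$

Each of the twelve *forms* $\alpha_i,\beta_j$ of the gate is a function $w(x)=\sum_{p\in x}w_p$ with all $w_p\ge0$.

Given a set $K$ of positions, call $p\notin K$ *light* for a gate if $w_p\le w(K)/2$ for each of its twelve forms $w$. Otherwise call $p$ *heavy* for the gate. Set $H=12h$.

**Lemma 1** *There is a set $K$ of at most $m/2$ positions such that every level one gate has at most $H$ heavy positions.*

**Proof:** Put each position into $K$ independently with probability $1/2$. For a form $w$, select $h$ positions of largest weight. If $K$ contains two of them, then every unselected position $p$ satisfies $w_p\le w(K)/2$. The probability that $K$ contains fewer than two of them is

$$(h+1)2^{-h}\le2^{-h/2}\le\frac1{32S}.$$

There are $12S$ forms, so the probability that one of them fails is at most $3/8$. The probability that $|K|>m/2$ is at most $1/2$. □

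Fix such a set $K$. We will use it through the following inequality. If $K\subseteq X$ and $x\subseteq X\cup\{q,q'\}$, where $q$ and $q'$ are light for a gate, then each form $w$ of that gate satisfies

$$w(x)\le w(X)+w(K)\le2w(X). \tag{3}$$

Next we divide the positions outside $K$ into blocks. Set

$$b=11H+5,\qquad L=3hb\le400h^2\le m/4.$$

Let $p_1<\dots<p_L$ be the $L$ least significant positions outside $K$. Above them take $D$ consecutive *digit blocks*, each consisting of $H+1$ positions outside $K$. There is enough room, because $D(H+1)\le13hD\le m/4$.

A *base* is a set consisting of $K$ and at most one position from each digit block. The pattern of occupied blocks serves as a binary counter with $D$ digits. If $X$ has an unoccupied block, a *successor* $X'$ of $X$ is obtained by adding any one position $q$ of the lowest unoccupied block and emptying all digit blocks below it. Then

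$$X'\subseteq X\cup\{q\}\qquad\text{and}\qquad X'>X\cup\{p_1,\dots,p_L\}. \tag{4}$$

The inequality holds because $q$ is the most significant position at which the two numbers differ.

A block has $H+1$ positions, so we can always choose $q$ light for one prescribed gate. Starting from the base $K$, we can pass to a successor $2^D-1$ times, whatever choices we make.

### 3.2 The Later Behavior of a Useful Gate

We first decompose every level one gate into threshold gates. Let $\tau_0<\tau_1<\cdots$ be the finitely many values of its weighted sum $\ell$. Since $\varphi_k$ is a nondecreasing function of $\ell$, we can write

$$\varphi_k=\text{const}+\sum_{e\ge1}c_e\cdot[\ell\ge\tau_e]\qquad\text{with all }c_e\ge0.$$

We call $[\ell\ge\tau_e]$ a *slice* of gate $k$, and $c_e$ its *mass*. A slice *separates* $u$ from $v$ if it accepts $u$ and rejects $v$. If some slice of gate $k$ separates $u$ from $v$, then the total mass of its slices that do so is $\varphi_k(u)-\varphi_k(v)$. A position is called light for a slice if it is light for its gate.

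A *round* is specified by a base $X$, two indices $i_0,j_0\in\{1,\dots,6\}$, and a stored number $Z\le X$. For each time $t=1,\dots,L$ put

$$x_t=X\cup\{p_t\},\qquad y_t=X\cup\{p_1,\dots,p_{t-1}\}.$$

Then $x_t>y_t\ge Z$, and $x_t\subseteq y_{t'}$ whenever $t<t'$. At time $t$ we test the circuit on ten inputs.

- For $i\ne i_0$, the input $u_{t,i}$ has $A_i=x_t$ and all other $A$'s equal to $0$. It has $C_{j_0}=Z$ and all other $C$'s equal to $y_t$.
- For $j\ne j_0$, the input $v_{t,j}$ has $C_j=x_t$ and all other $C$'s equal to $0$. It has $A_{i_0}=Z$ and all other $A$'s equal to $y_t$.

By (1), $M_{6,m}$ equals 1 on the five inputs $u_{t,i}$ and 0 on the five inputs $v_{t,j}$.

The *score* of a slice at time $t$ is the number of inputs $u_{t,i}$ that it accepts minus the number of inputs $v_{t,j}$ that it accepts. Equivalently, it is the number of test inputs that the slice classifies correctly, minus 5. For every $t$,

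$$\sum_{\text{slices}}\text{mass}\cdot\text{score}=\sum_{i\ne i_0}g(u_{t,i})-\sum_{j\ne j_0}g(v_{t,j})\ge5\Delta. \tag{5}$$

A slice is *useful* at time $t$ if it separates some $u_{t,i}$ from some $v_{t,j}$. A score is always at most 5, and it is at most 0 when the slice is not useful.

**Lemma 2** *Suppose that a slice separates $u_{t,i}$ from $v_{t,j}$ in a round with base $X$. Let $x\subseteq X\cup\{q,q'\}$, where $q$ and $q'$ are light for the slice (and possibly equal).*

*a. There are at most two indices $i'$ for which the slice accepts some input with $A_{i'}=x$, all other $A$'s equal to $0$, and $C_j\supseteq x_t$.*

*b. There are at most two indices $j'$ for which the slice rejects some input with $C_{j'}=x$, all other $C$'s equal to $0$, and $A_i\supseteq x_t$.*

**Proof:** Let the slice be $[\ell\ge\tau]$. Suppose that it accepts an input $z$ as in part a. Since all forms have nonnegative weights,

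$$\sum_{a\ne i_0}\alpha_a(X)-\beta_j(x_t)\;\le\;\ell(v_{t,j})\;<\;\tau\;\le\;\ell(z)\;\le\;\alpha_{i'}(x)-\beta_j(x_t).$$

With (3) this gives

$$2\alpha_{i'}(X)>\sum_{a\ne i_0}\alpha_a(X).$$

At most one term of a sum of nonnegative numbers exceeds half of the sum. Hence at most one index $i'$ other than $i_0$ is possible.

Now suppose that the slice rejects an input $z$ as in part b. Then

$$\alpha_i(x_t)-\beta_{j'}(x)\;\le\;\ell(z)\;<\;\tau\;\le\;\ell(u_{t,i})\;\le\;\alpha_i(x_t)-\sum_{a\ne j_0}\beta_a(X).$$

Thus $2\beta_{j'}(X)>\sum_{a\ne j_0}\beta_a(X)$, and at most one index $j'$ other than $j_0$ is possible. □

**Lemma 3** *Suppose that a slice separates $u_{t,i}$ from $v_{t,j}$ in a round with base $X$.*

*a. In this round, its score is at most $-1$ at every time $t'>t$ for which $p_{t'}$ is light for it.*

*b. Let $X'$ be a successor of $X$ whose new position is light for the slice. In the round with base $X'$, indices $i,j$ and stored number $x_t$, its score is at most $-1$ at every time $t'$ for which $p_{t'}$ is light for it.*

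**Proof:** In part a we have $i\ne i_0$ and $j\ne j_0$. Therefore the five 1-inputs at time $t'$ have $C_j=y_{t'}\supseteq x_t$, and the five 0-inputs have $A_i=y_{t'}\supseteq x_t$. Apply Lemma 2 with $x=X\cup\{p_{t'}\}$. The slice is correct on at most four of the ten inputs.

In part b the new round is well defined, since $x_t<X'$ by (4). Its 1-inputs have $C_j=x_t$ and its 0-inputs have $A_i=x_t$. By (4), Lemma 2 applies with $x=X'\cup\{p_{t'}\}$. Again the slice is correct on at most four inputs. □

### 3.3 An Iterated Discriminator Argument

We say that a set of slices is *inherited* by a round if each of its members has score at most $-1$ at every time $t$ of the round for which $p_t$ is light for it.

**Lemma 4** *If a round inherits a set of slices of total mass $\delta\ge0$, then there are a gate $k$ and test inputs $u_{t,i},v_{t,j}$ of this round with*

$$\varphi_k(u_{t,i})-\varphi_k(v_{t,j})\ge2(\delta+\Delta).$$

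**Proof:** Call a slice *marked* at time $t$ if it belongs to the inherited set or has been useful at one of the times $1,\dots,t$. Let $\mu_t$ be the total mass of these slices, so that $\mu_0=\delta$.

For $0\le t\le L-b$, we add up the scores of each slice over the $b$ times $t+1,\dots,t+b$. At most $H$ of these times correspond to heavy positions of the slice.

**Case 1:** The slice is marked at time $t$. By inheritance or by Lemma 3a, its total score is at most
$$5H-(b-H)=-5(H+1).$$

**Case 2:** The slice becomes marked during these $b$ times. Before that moment its scores are at most 0. At that moment its score is at most 5. Afterwards, by Lemma 3a, it can have a positive score at most $H$ times. Its total score is at most $5(H+1)$.

**Case 3:** The slice is not marked at time $t+b$. Its total score is at most 0.

Summing (5) over the $b$ times gives

$$5(H+1)(\mu_{t+b}-\mu_t)-5(H+1)\mu_t\ge5b\Delta\ge5(H+1)\Delta.$$

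Hence $\mu_{t+b}+\Delta\ge2(\mu_t+\Delta)$. Since $L=3hb$,

$$\mu_L-\mu_0\ge(2^{3h}-1)(\delta+\Delta).$$

Every slice counted in $\mu_L-\mu_0$ belongs to some gate $k$ and separates some $u_{t,i}$ from some $v_{t,j}$. There are $25SL$ quadruples $(k,t,i,j)$. For one of them, therefore,

$$\varphi_k(u_{t,i})-\varphi_k(v_{t,j})\ge\frac{2^{3h}-1}{25SL}\,(\delta+\Delta).$$

Finally, $S\le2^{h/2}/32$, $L\le400h^2$ and $h\ge10$ imply

$$50SL\le625h^2\,2^{h/2}\le2^{5h/2}\le2^{3h}-1.\qquad\square$$

**Proof of Proposition 1:** The first round has base $K$, indices $i_0=j_0=1$ and stored number $0$. It inherits the empty set. Put $\delta_0=0$.

Suppose that round $r$ has base $X$ and inherits slices of total mass $\delta_{r-1}$. Lemma 4 yields an increment

$$\delta_r=\varphi_k(u_{t,i})-\varphi_k(v_{t,j})\ge2(\delta_{r-1}+\Delta).$$

If $r<2^D$, choose a successor $X'$ of $X$ whose new position is light for gate $k$. Let round $r+1$ have base $X'$, indices $i,j$ and stored number $x_t$. By Lemma 3b, it inherits all slices of gate $k$ that separate $u_{t,i}$ from $v_{t,j}$. Their total mass is $\delta_r$, so the construction continues. □

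**Proof of Theorem 2:** If $1600h^2>m$, then $2\log S+12\ge h>\sqrt m/40$, which gives the claim.

Otherwise $10\le h\le\sqrt m/40$, and hence

$$D\ge\lfloor40\sqrt m/52\rfloor\ge\sqrt m/2. \tag{6}$$

Proposition 1 provides $2^D$ different increments. Each threshold gate has at most one, so $S\ge2^D\ge2^{\sqrt m/2}$. □

**Corollary 1** *For $n=12m$, there is a function of $n$ bits that is computed by an excitatory sigmoid circuit of depth 2 and size 13, but requires size $2^{\Omega(\sqrt n)}$ in excitatory boolean threshold circuits of depth 2.*

**Remark 1** Theorem 2 fails in depth 3. The formula $\bigvee_i\bigwedge_j[A_i+B_j\ge2^m]$ is an excitatory threshold circuit for $M_{6,m}$ with 43 gates. In depth 2, replacing the gates of Theorem 1 by their slices gives an excitatory threshold circuit of size $O(2^m)$. We do not know whether the exponent $\sqrt m$ is optimal. □

**Remark 2** Theorem 2 also fails if negative weights are allowed, by an argument from [HP1]. The condition $A_i>C_j$ is a disjoint union of $m$ systems of linear equations in the input bits, one for each possible highest position of disagreement. On boolean inputs, any system of linear equations can be combined into a single equation, and the indicator of an equation is a difference of two threshold gates. Since $M_{6,m}$ is a polynomial in 36 comparisons, it is a linear combination of $O(m^{36})$ threshold gates. Thus negative weights can save exponentially many gates in depth 2, even when the magnitude of the weights is unrestricted. □

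## 4 NEGATIVE WEIGHTS AND LIMITED FAN-IN

In view of Remark 2 we now let $s$ grow.

**Theorem 3** *Let $m\ge6$ and $s\ge5m^2$. Every boolean threshold circuit of depth 2 that computes $M_{s,m}$ and has fan-in at most $s/(30m)$ on level one has $S\ge2^{(m-3)/2}$. The weights may be arbitrary reals. The bound even holds if the level one gates compute arbitrary boolean functions of this fan-in.*

Define the *scale* of a real number $x\ne0$ to be $\lfloor\log|x|\rfloor$. We need a weak form of a counting lemma attributed to Goemans (see [R]).

**Lemma 5** *For any reals $a_1,\dots,a_r$, the nonzero numbers $\sum_i\epsilon_ia_i$ with $\epsilon_i\in\{-1,0,1\}$ have at most $8r^2$ different scales.*

**Proof:** Suppose that $N$ scales occur, and list them in increasing order. By taking a positive number from every second one, we obtain $k=\lceil N/2\rceil$ numbers, each more than twice the preceding one. Their $2^k$ subset sums are different. Each of these sums is an integer combination of the $a_i$ with coefficients in $[-k,k]$. Hence $2^k\le(2k+1)^r\le4^{r\sqrt k}$, and $k\le4r^2$. □

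**Proof of Theorem 3:** Assume that $S<2^{(m-3)/2}$, and set $k=5m^2$. Select $k$ of the numbers $A_i$ and $k$ of the numbers $C_j$ uniformly at random. The probability that a fixed level one gate reads bits from at least $m$ of the selected $A_i$ is at most

$$\binom km\Big(\frac1{30m}\Big)^m\le\Big(\frac{5e}{30}\Big)^m<2^{-m}.$$

The same holds for the $C_j$. Since $2S\cdot2^{-m}<1$, we can fix a selection such that every gate reads fewer than $m$ selected numbers on each side. Set all unselected $A_i$ and $C_j$ to $0$.

Let $\theta$ be the minimum of $g$ over all 1-inputs of $M_{s,m}$. For $0\le t<2^m$, let $R_t$ be the maximum of $|g-\theta|$ over the inputs in which all selected numbers are at most $t$. We have $R_0\ge\Delta>0$. We claim that

$$R_{t+1}\ge2R_t\qquad\text{for }0\le t<2^m-1. \tag{7}$$

Let $z$ attain $R_t$. If $z$ is a 1-input, consider the $k$ selected numbers $C_j$. Otherwise consider the $k$ selected numbers $A_i$. For $\xi\in\{0,1\}^k$, let $z_\xi$ arise from $z$ by raising to $t+1$ those of these numbers that are indicated by $\xi$. By (1), $M_{s,m}(z_\xi)\ne M_{s,m}(z)$ for all $\xi\ne0$. With the appropriate sign, the function $p(\xi)=\pm(g(z_\xi)-\theta)$ therefore satisfies

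$$p(0)=R_t,\qquad -R_{t+1}\le p(\xi)\le0\quad\text{for }\xi\ne0.$$

Each $\varphi_1,\dots,\varphi_S$ depends on fewer than $m$ coordinates of $\xi$, so $p$ is a polynomial of degree less than $m$. By symmetrization [MP], there is a univariate polynomial $P$ of degree less than $m$ such that $P(i)$ is the average of $p$ over all $\xi$ with $i$ ones.

Suppose that (7) fails. We apply Markov's inequality as in [NS]. Let $c$ be the maximum of $|P'|$ on $[0,k]$.- We have $c\ge P(0)-P(1)\ge R_t$.
- At the integers $0,\dots,k$, the values of $P$ lie in $[-2R_t,R_t]$.
- Hence on $[0,k]$ they lie in an interval of length $3R_t+c\le4c$.

Markov's inequality states that a polynomial of degree $d$ whose values on $[0,k]$ lie in an interval of length $l$ has derivative at most $d^2l/k$ in absolute value on $[0,k]$. Thus $c\le4cm^2/k=4c/5$, a contradiction. This proves (7).

By (7), the $2^m$ numbers $R_t$ have different scales. Each is a difference of two values of $g$, and hence a combination of the $S$ output weights with coefficients in $\{-1,0,1\}$. Lemma 5 gives $8S^2\ge2^m$, contrary to our assumption. □

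**Corollary 2** *Let $\varepsilon=1/(a+1)$ for an integer $a\ge3$, and let $s=m^a$. Then $M_{s,m}$ has a depth 2 sigmoid circuit with $O(n^{1-\varepsilon})$ gates and level one fan-in at most $n^\varepsilon$. Every depth 2 boolean threshold circuit for it with level one fan-in at most $n^{1-2\varepsilon}/60$ has size $2^{\Omega(n^\varepsilon)}$.*

**Proof:** We have $m=(n/2)^\varepsilon$ and $s/(30m)\ge n^{1-2\varepsilon}/60$. Apply Theorems 1 and 3. □

**Remark 3** For $m=\lceil\log^2s\rceil$, Theorem 3 permits fan-in $\Theta(n/\log^4n)$ and still gives the superpolynomial bound $n^{\Omega(\log n)}$. □

## 5 OTHER GATE FUNCTIONS AND THE NECESSARY PRECISION

Proposition 1 says that a small excitatory circuit of depth 2 for $M_{6,m}$ has increments on exponentially many scales. The tails of $\sigma$ supply them. We now show that many other gate functions cannot, whatever their weights.

A function is *piecewise rational of degree $d$* if the real line is partitioned into intervals, on each of which it is a quotient of two polynomials of degree at most $d$ with nonvanishing denominator.

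**Theorem 4** *Fix $d$ and a polynomial bound on the number of pieces. Every excitatory circuit of depth 2 for $M_{6,m}$ whose level one gate functions are nondecreasing and piecewise rational within these bounds has size $2^{\Omega(\sqrt n)}$. The weights may be arbitrary nonnegative reals, and the separation may be arbitrarily small.*

**Proof:** As in the proof of Theorem 2, we may assume that $1600h^2\le m$, so that (6) holds.

Consider a gate $k$ with at most $P$ pieces. On the inputs whose weighted sum lies in piece $e$, we have $\varphi_k=f_e/q_e$, where $f_e$ and $q_e$ are multilinear polynomials of degree at most $d$ in the input bits. The polynomials $f_e$ together have at most $r=P(n+1)^d$ coefficients, and so do the $q_e$. Every increment of the gate has the form

$$\frac{f_e(u)\,q_{e'}(v)-f_{e'}(v)\,q_e(u)}{q_e(u)\,q_{e'}(v)}.$$

The numerator is a $\{-1,0,1\}$-combination of at most $r^2$ fixed reals, namely the products of a coefficient of some $f_e$ with a coefficient of some $q_{e'}$. The denominator is likewise such a combination of at most $r^2$ fixed reals. By Lemma 5, each has at most $8r^4$ possible scales.

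The scales of numerator and denominator leave two possibilities for the scale of the quotient. So the increments of the gate have at most $128r^8$ scales. Proposition 1 and (6) now give $128r^8S\ge2^{\sqrt m/2}$, where $r$ is polynomial in $n$. □

**Remark 4** Theorem 4 applies to $\gamma(x)=\frac12\big(1+\frac{x}{1+|x|}\big)$. This function is differentiable and strictly increasing, and it satisfies the hypotheses of both the five-gate construction and the simulation theorem of [MSS]. Those results therefore do not distinguish it from $\sigma$. In excitatory circuits of depth 2 it can nevertheless require exponentially more gates than $\sigma$. □

Finally we show that the very small separation in Theorem 1 cannot be avoided by a small excitatory circuit of depth 2.

**Theorem 5** *There is a constant $c>0$ such that the following holds for all sufficiently large $n=12m$. Let an excitatory $\sigma$-circuit of depth 2 with $2\le S\le2^{c\sqrt n}$ compute $M_{6,m}$ with separation $\eta$, and let the weights of its output gate be at most $W$. Then*

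$$\log(W/\eta)\ge2^{cn/\log S}.$$

*No bound on the level one weights is needed.*

**Proof:** We have $h=O(\log S)$. For sufficiently small $c$ and large $n$, this gives $1600h^2\le m$ and $D\ge cn/\log S$.

Since $|\sigma'|\le1/4$, separation $\eta$ implies $\Delta\ge8\eta$. The level one gates have values in $[0,1]$, so every increment is at most $W$. By Proposition 1,

$$W\ge\delta_{2^D}\ge2^{2^D}\Delta\ge2^{2^D}\eta.\qquad\square$$

**Remark 5** By Theorems 1 and 5, the least value of $\log\log(W/\eta)$ among excitatory depth 2 sigmoid circuits of polynomial size for $M_{6,m}$ lies between $\Omega(n/\log n)$ and $O(n)$. The simulations of sigmoid circuits in [MSS] use only polynomially many bits of precision, so they do not apply to these circuits. □
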